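# Learning Dependency Structures from Covariances Beyond Singleton Separator Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-wise methods learn the dependencies among weak supervision sources from their covariance matrix. Their guarantees rest on singleton separator sets, which force every cluster of sources to be a clique. We show that separators of any bounded size suffice: an Ising model with an unknown graph of treewidth $w$ on $m$ sources can be recovered from its first and second moments in time $m^{O(w)}$. The result holds at every fixed temperature and requires no incoherence, irrepresentability or effective rank condition. For an arbitrary graph and moment error $\varepsilon$, the number of wrong edges is $O(k_w+\varepsilon^2m)$, where $k_w$ is the number of edge deletions needed to reach treewidth $w$. Planar and minor-free graphs are therefore recovered up to $\delta m$ edges in polynomial time from $O(\delta^{-1}\log m)$ samples. The label may be latent if most sources are informative and no cluster is dominant. For exact recovery with clusters of size $b$, moment error of order $b^{-1/2}$ suffices, and we prove that this is optimal up to a logarithm.

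## 1 Introduction

Weak supervision replaces hand labels with the votes of many noisy sources. A generative model combines the votes, and its quality depends on knowing which sources depend on one another. Varma et al. (2019) learn this graph from the covariance matrix of the votes. Such *matrix-wise* methods need only pairwise statistics, so they apply even when different pairs of sources are observed on different data.

Their method uses a theorem of Loh and Wainwright (2013): when all separator sets are singletons, the inverse covariance matrix vanishes off the graph. The label is adjacent to every source, so this assumption confines the sources to disjoint cliques. Even a chain of three sources is excluded. Varma et al. sketch how robust PCA could absorb one additional separator of size two. That leaves the general question: **how far beyond singleton separators can a graph be learned efficiently from its covariance matrix?**

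Some restriction is to be expected, since inverting the moment map is intractable in general (Montanari, 2015; Bresler, Gamarnik and Shah, 2014). Bounded treewidth is the natural candidate because it makes inference easy, but the usual learning methods do not apply. Testing a separator requires higher-order marginals, which the covariance does not supply. Maximizing the likelihood over graphs of treewidth two is already NP-hard (Karger and Srebro, 2001).

We prove that bounded treewidth is nevertheless enough. Our algorithm keeps a guess of the graph and halves its number of errors in each round. The true graph can be cut into pieces that each contain $O(w)$ errors. These pieces may be very large, but each is a few edits away from the guess, so we can list them. We fit every listed piece and combine the fits by a linear program. The combined model may have large treewidth. We never evaluate its likelihood, because Hölder's inequality certifies that it is good.

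The running time $m^{O(w)}$ has the same form as that of classical junction tree learners, which see the higher-order marginals. The guarantee extends to every graph through its distance from treewidth $w$. A lower bound shows that the precision we require for exact recovery is essentially necessary.

## 2 Background

**Related Work.** Pairwise moments are known to suffice for efficient structure learning on trees (Chow and Liu, 1968), with singleton separators (Loh and Wainwright, 2013), and at high temperature (Bento and Montanari, 2011). Johnson et al. (2015) give a greedy heuristic for planar models.

For general sparse graphs, efficient algorithms use more information. They take full samples (Bresler, 2015; Klivans and Meka, 2017) or moments whose order grows with the interaction strength (Jayakumar et al., 2026). Learners for treewidth $w$ use marginals of more than $w$ variables (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007). To our knowledge, no polynomial-time guarantee from pairwise moments at arbitrary temperature was known even for treewidth two. Appendix A credits the techniques we borrow.

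**Problem Setup.** The votes are $\lambda\in\{\pm1\}^m$ and the label is $Y\in\{\pm1\}$. The class probabilities $\pi_y>0$ are known. The model is

$$
f_\theta(\lambda\mid y)=2^{-m}\exp\big(\langle\theta,T(\lambda,y)\rangle-A_y(\theta)\big),\qquad
\langle\theta,T\rangle=\sum_i(\theta_i+\theta_{Y,i}\,y)\lambda_i+\sum_{i<j}\theta_{ij}\lambda_i\lambda_j ,
$$

where $A_y$ normalizes. This is the model of Varma et al. in $\pm1$ coding. An ordinary Ising model is the case $\theta_{Y,i}=0$.

The true parameter is $\theta^*$, and its dependency graph $G=([m],E)$ consists of the pairs with $\theta^*_{ij}\neq0$. Its connected components are the *clusters*. We make the usual assumptions for Ising model selection: for known constants $0<\alpha\le\beta$, every edge has $|\theta^*_{ij}|\ge\alpha$, and $\theta^*$ lies in

$$
\Theta=\Big\{\theta:\ |\theta_i|+|\theta_{Y,i}|+\sum_{j\ne i}|\theta_{ij}|\le\beta\ \text{ for all } i\Big\}.
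$$

Degrees are then at most $d=\lceil\beta/\alpha\rceil$. The constant $\beta$ may be arbitrarily large. Unless stated otherwise, constants, including those in exponents, depend only on $\alpha,\beta,\pi$.

Let $\mu^*=\mathbb E\,T(\lambda,Y)$. The input is a vector $\hat\mu$ with entries in $[-1,1]$ and $\|\hat\mu-\mu^*\|_\infty\le\varepsilon$, for a given $\varepsilon\in(0,1]$. The errors may be adversarial. When $Y$ is latent, Section 4.2 computes the entries $\mathbb E\lambda_iY$ from the means and covariance of the votes.

## 3 Learning Structures from Pairwise Moments

### 3.1 Structure Learning Objective

Put $A=\sum_y\pi_yA_y$ and $|\theta|=\sum_{i<j}|\theta_{ij}|$. We use the penalized negative log-likelihood

$$
L(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle+3\varepsilon|\theta| .
$$

We measure the quality of $\theta$ by

$$
D(\theta)=A(\theta)-A(\theta^*)-\langle\theta-\theta^*,\mu^*\rangle .
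$$

This is the KL divergence between the true and fitted laws of $(\lambda,Y)$. By the chain rule, it also bounds the expected divergence between the true and fitted label posteriors.

### 3.2 Fractional Packings

For a graph $H$ with $V(H)\subseteq[m]$, let $\Theta_H$ consist of the $\theta\in\Theta$ supported on the vertices and edges of $H$. When $H$ has small treewidth, $L$ can be minimized over $\Theta_H$ efficiently. The next lemma combines such fits even when the graphs overlap.

**Lemma 1.** *Let $\theta^H\in\Theta_H$ and $\rho_H\ge0$, with $\sum_{H:\,i\in V(H)}\rho_H\le1$ for every $i$. Then $\theta=\sum_H\rho_H\theta^H$ lies in $\Theta$, and*
$$L(\theta)\le\sum_H\rho_HL(\theta^H).$$

### 3.3 The Algorithm

Set

$$
\kappa=\tfrac12e^{-4\beta}\min_y\pi_y,\qquad t=\Big\lceil\frac{128\,\beta d\,(w+1)}{\kappa\alpha^2}\Big\rceil ,
$$

and note that $t\ge w+1$.

**Algorithm 1.** The input is $\hat\mu$, $\varepsilon$ and an integer $w\ge1$. Start from $\hat E=\emptyset$ and repeat the following $\lceil\log_2(dm)\rceil+1$ times.

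1. **List.** Form every graph obtained from $([m],\hat E)$ by adding or deleting at most $5dt$ edges in total. Let $\mathcal H$ be the set of their connected components of treewidth at most $w$.
2. **Fit.** For each $H\in\mathcal H$, compute $\theta^H\in\Theta_H$ and a rational $\ell_H$ with
$$L(\theta^H)\le\ell_H\le\min_{\Theta_H}L+\varepsilon^2 .$$
3. **Pack.** Minimize $\sum_H\rho_H\ell_H$ over $\rho\ge0$, subject to $\sum_{H:\,i\in V(H)}\rho_H\le1$ for all $i$.
4. **Threshold.** Set $\hat\theta=\sum_H\rho_H\theta^H$ and $\hat E=\{ij:|\hat\theta_{ij}|>\alpha/2\}$.

Return $\hat\theta$ and $\hat E$.

## 4 Analysis

### 4.1 Controlling the Error of a Round

Two facts make the error contract. The first is that a small loss implies few wrong edges, with no further dependence on the dimension.

**Lemma 2.** *Every $\theta\in\Theta$ satisfies*
$$
\kappa\sum_{i<j}(\theta_{ij}-\theta^*_{ij})^2\ \le\ D(\theta)\ \le\ 2\big(L(\theta)-L(\theta^*)\big)+\frac{36d}{\kappa}\,\varepsilon^2m .
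$$

The second is that errors can be separated from one another cheaply. The cost depends on their number and not on the size of the graph.

**Lemma 3.** *Let $G_0$ have treewidth at most $w$, and let $M$ be a set of its vertices. There is a vertex set $X$ with $|X|\le2(w+1)|M|/t$ such that every component of $G_0-X$ contains at most $t$ vertices of $M$ and has at most $2(w+1)$ neighbors in $X$.*

### 4.2 Conditions for a Latent Label & Main Results

Let $\Sigma_O$ be the covariance matrix of the votes. Put $\bar\Sigma=\mathbb E\,\mathrm{Cov}(\lambda\mid Y)$ and $v_i=\mathrm{Cov}(\lambda_i,Y)/\sqrt{\mathrm{Var}\,Y}$. Since $Y$ is binary,
$$\Sigma_O=\bar\Sigma+vv^T .$$
Fix $a>0$, and call source $j$ *informative* if $v_j\ge a$. In statements about a latent label, constants may also depend on $a$.

**Definition 1 (Spread Condition).** The model is *$\varepsilon$-spread* if, for every source $i$, at least $5m/6$ sources $j$ are informative and satisfy $|\bar\Sigma_{ij}|\le\varepsilon$.

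The condition holds with $\varepsilon=0$ if at least $11m/12$ sources are informative and no cluster has more than $m/12$ sources. It therefore allows clusters of linear size, whereas singleton separators allow size at most $d+1$.

**Lemma 4.**

*(a) Suppose the model is $\varepsilon$-spread, and $\mathbb E\lambda$ and $\Sigma_O$ are known to entrywise error $\varepsilon$. Then $\mu^*$ can be computed to entrywise error $O(\varepsilon)$ in polynomial time.*

*(b) Suppose at least $11m/12$ sources are informative and $G$ has treewidth at most $w$. Then the model is $C_wm^{-c_w}$-spread for some $C_w,c_w>0$, even if $G$ is connected.*

Let $k_w(G)$ be the least number of edges whose deletion leaves a graph of treewidth at most $w$. Our main result places no structural assumption on $G$.

**Theorem 1.** *Algorithm 1 is deterministic and runs in time $m^{O(w)}\operatorname{polylog}(2/\varepsilon)$. Its output satisfies*
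$$
|\hat E\,\triangle\,E|+D(\hat\theta)\ \le\ C\big(k_w(G)+\varepsilon^2m\big).
$$

In the two corollaries, the sample bounds hold with probability at least $1-1/m$. They apply when $Y$ is observed. They also apply when $Y$ is latent and the model is $\varepsilon$-spread for the stated $\varepsilon$.

**Corollary 1 (Bounded Treewidth Case).** *Let $G$ have treewidth at most $w$ and clusters of size at most $b$. Moment error $\varepsilon=c/\sqrt b$ suffices to recover $G$ exactly in time $m^{O(w)}$. In particular, $O(b\log m)$ samples suffice.*

**Corollary 2 (Excluded Minor Case).** *Let $G$ exclude a fixed minor, on which constants may depend, and let $0<\delta<1$. Moment error $\varepsilon=c\sqrt\delta$ suffices to obtain $|\hat E\triangle E|\le\delta m$ in time $m^{O(1/\delta)}$. In particular, $O(\delta^{-1}\log m)$ samples suffice. With $\varepsilon=c/\sqrt m$, exact recovery takes time $2^{O(\sqrt m\log m)}$.*

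Corollary 2 includes planar models with fields, frustration and long-range order.

## 5 Information-Theoretic Lower Bound

With singleton separators $b\le d+1$, so Corollary 1 needs only constant precision. One might hope for the same at every bounded treewidth. This is false.

**Theorem 2.** *There are absolute constants $\alpha,\beta,a,w,C$ such that, for infinitely many $b$, two models on $m=6b+6$ sources have the following properties.*

- *Their graphs differ. Both have treewidth at most $w$ and largest cluster of size $b$.*
- *Both are $0$-spread, and they agree on $\pi$, $\mathbb E\lambda$ and $\mathbb E\lambda Y$.*
- *Their covariance matrices differ by at most $C\log b/\sqrt b$ in spectral norm.*

Thus the precision in Corollary 1 is optimal up to a factor $\log b$, whatever the running time. An analysis that uses only the size of the covariance error cannot give logarithmic sample complexity for exact recovery on this class. The theorem does not restrict methods that use the samples in other ways.

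The construction amplifies many tiny changes in the couplings through a network whose internal signal leaves no trace in any covariance. An extra edge then cancels the only visible effect of the amplified signal.

## 6 Conclusion

The covariance matrix supports efficient structure learning on every graph of bounded treewidth, and almost exact learning on every graph with an excluded minor. The constant in our exponent is large, so the result establishes tractability and is not a practical method. We leave open exact polynomial-time recovery of planar graphs, and exact recovery with a latent label on all connected graphs of bounded treewidth. In the latter setting, Lemma 4 and Theorem 1 recover all but $O_w(m^{1-2c_w})$ edges when most sources are informative.

## A Glossary & Extended Related Work

| Symbol | Meaning |
|---|---|
| $m$, $b$ | Number of sources and size of the largest cluster |
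| $\alpha$, $\beta$, $d$ | Smallest coupling, bound on the total weight at a source, degree bound |
| $k_w(G)$ | Edge deletions needed to reach treewidth $w$ |
| $L$, $D$ | Penalized loss and KL divergence from the true model |
| $\bar\Sigma$, $v$ | Within-class covariance and scaled accuracies |

**Extended Related Work.** Bounds on a partition function by tractable pieces appear in Wainwright, Jaakkola and Willsky (2005), Sutton and McCallum (2005), and Liu and Ihler (2011). The graph is known in those works. Here the pieces are unknown, and they are rebuilt around each new guess. Contracting the error by fitting and pruning is familiar from sparse recovery (Needell and Tropp, 2009).

Lemma 2 uses the representation of Edwards and Sokal (1988) and the standard Lasso inequality. Lemma 3 is the usual least-common-ancestor construction; see Fomin et al. (2012). Lemma 4(a) is the median triplet estimator (Fu et al., 2020; Chen et al., 2021). Theorem 2 uses the signed hypercube of Huang (2019), parity terms built from extra spins as in Bresler, Koehler and Moitra (2019), and the idea of hiding a bit in shares (Ishai, Sahai and Wagner, 2003).

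## B Proofs

### Proof of Lemma 1

The total weight of $\theta$ at source $i$ is at most $\beta\sum_{H:\,i\in V(H)}\rho_H\le\beta$, so $\theta\in\Theta$.

We use the inequality of Finner (1992). Under a product probability measure, let $g_H\ge0$ depend only on the coordinates in $V(H)$. If the weights $\rho_H\ge0$ sum to at most one at each coordinate, then
$$\mathbb E\prod_Hg_H^{\rho_H}\le\prod_H(\mathbb Eg_H)^{\rho_H}.$$

Take the uniform measure on $\{\pm1\}^m$ and $g_H=\exp\langle\theta^H,T(\cdot,y)\rangle$. This gives $A_y(\theta)\le\sum_H\rho_HA_y(\theta^H)$. The second term of $L$ is linear, and the penalty obeys the triangle inequality. ∎

### Proof of Lemma 2

For a parameter vector $q$, put $r_i=\sum_{j\ne i}|q_{ij}|$ and

$$
N(q)^2=\sum_{i<j}q_{ij}^2+\sum_i\big(|q_i|+|q_{Y,i}|-r_i\big)_+^2 .
$$

Since $\sum_ir_i=2|q|$, the Cauchy–Schwarz inequality gives

$$
\|q\|_1\le3|q|+\sqrt m\,N(q).\tag{1}
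$$

**Curvature.** Fix $y$ and any parameter in $\Theta$. The density of $\lambda$ is proportional to a product of factors $e^{J\chi(\lambda)}$, where $\chi$ is one spin or a product of two. Write each factor as

$$
e^{J\chi}=e^{-|J|}+\big(e^{J\chi}-e^{-|J|}\big).
$$

Both summands are nonnegative. Given $\lambda$, independently declare each factor *inactive* with probability $e^{-|J|-J\chi}\ge e^{-2|J|}$. Let $I$ be the set of sources that lie in no active factor. Any one or two given sources lie in $I$ with probability at least $e^{-4\beta}$.

Given the active set, the density of $\lambda$ is proportional to the product of the second summands of the active factors. Hence the spins in $I$ are uniform and independent, even after conditioning on all other spins.

Under this conditioning, $\langle q,T\rangle$ is a polynomial in $\lambda_I$. Its quadratic coefficients are the $q_{ij}$. Its linear coefficient at $i$ has magnitude at least $(|q_i+yq_{Y,i}|-r_i)_+$. Parseval's identity and the law of total variance give

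$$
\mathrm{Var}\big(\langle q,T\rangle\mid y\big)\ge e^{-4\beta}\Big[\sum_{i<j}q_{ij}^2+\sum_i\big(|q_i+yq_{Y,i}|-r_i\big)_+^2\Big].
$$

Average over $y$, using $\max_y|q_i+yq_{Y,i}|=|q_i|+|q_{Y,i}|$. We obtain $q^T\nabla^2A\,q\ge2\kappa N(q)^2$ throughout the convex set $\Theta$.

Now let $q=\theta-\theta^*$. Since $\nabla A(\theta^*)=\mu^*$, Taylor's formula gives

$$
D(\theta)\ge\kappa N(q)^2.\tag{2}
$$

This proves the first inequality.

**Moment error.** By (1),

$$
L(\theta)-L(\theta^*)\ge D(\theta)-\varepsilon\sqrt m\,N(q)-3\varepsilon\big(|q|+|\theta^*|-|\theta|\big).
$$

Pairs outside $E$ contribute zero to the last bracket. The bracket is therefore at most $2\sum_{ij\in E}|q_{ij}|\le\sqrt{2dm}\,N(q)$. With (2),

$$
L(\theta)-L(\theta^*)\ge D(\theta)-6\varepsilon\sqrt{dm\,D(\theta)/\kappa}\ \ge\ \tfrac12D(\theta)-\frac{18d}{\kappa}\varepsilon^2m .
$$

This proves the second inequality. ∎

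### Proof of Lemma 3

Root a tree decomposition of width at most $w$, and process its nodes with descendants before ancestors. At a node, count the vertices of $M$ that occur in its subtree but not in the subtree of any previously selected node. Select the node if the count exceeds $t$. The sets counted at selected nodes are disjoint, so at most $|M|/t$ nodes are selected.

Close the selected set under least common ancestors, which at most doubles its size. Let $X$ be the union of the bags of the resulting nodes. Then $|X|\le2(w+1)|M|/t$.

Delete these nodes from the tree. Each remaining subtree is adjacent to at most one deleted node above it. It is also adjacent to at most one below it, since otherwise it would contain the least common ancestor of two.

Let $K$ be a component of $G_0-X$. All bags meeting $K$ lie in one remaining subtree. Every vertex of $K\cap M$ was counted at the top node of that subtree, and that node was not selected. So $|K\cap M|\le t$.

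A neighbor of $K$ in $X$ occurs both in this subtree and in a deleted bag. It therefore occurs in one of the at most two adjacent deleted bags. ∎

### Proof of Lemma 4

**(a)** Call $j$ *good for* $i$ if it is informative and $|\bar\Sigma_{ij}|\le\varepsilon$. The estimate $\hat\Sigma$ of $\Sigma_O$ then satisfies $|\hat\Sigma_{ij}-v_iv_j|\le2\varepsilon$. We may assume $\varepsilon\le a^2/4$, since otherwise the claim is trivial.

Fix an informative source $j$. Consider the ordered pairs $(k,l)$ in which $k$ is good for $j$, and $l$ is good for both $j$ and $k$. They form a fraction at least $\frac56\cdot\frac46>\frac12$ of all pairs. For each of them $\hat\Sigma_{kl}\ge a^2/2$, and
$$\hat\Sigma_{jk}\hat\Sigma_{jl}/\hat\Sigma_{kl}=v_j^2+O(\varepsilon).$$

For every $j$, let $s_j^2$ be the larger of $a^2$ and the median of these ratios over all pairs, counting undefined ratios as zero. Then $s_j=v_j+O(\varepsilon)$ for informative $j$. For every $i$, the median over $j$ of $\hat\Sigma_{ij}/s_j$ is therefore $v_i+O(\varepsilon)$. Finally,
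$$\mathbb E\lambda_iY=\mathbb E\lambda_i\,\mathbb EY+v_i\sqrt{\mathrm{Var}\,Y}.$$
Clipping the estimates to $[-1,1]$ does not increase their error.

**(b)** By Wood (2009), a graph of treewidth at most $w$ and degree at most $d$ has a vertex partition into bags of size at most $p=9d(w+1)$ with the following property. The bags are indexed by a forest, and each edge lies within a bag or joins adjacent bags. After unused forest edges are removed, the forest has degree at most $pd$.

Given $Y$, the bag configurations along a path of the forest form a Markov chain. Every transition probability is at least $\eta=(1+e^{2\beta})^{-p}$, so each step contracts total variation by a factor $1-\eta$. Hence $|\bar\Sigma_{ij}|\le2(1-\eta)^r$ when the bags of $i$ and $j$ are at distance $r$. The covariance is zero when they lie in different trees.

At most $p(pd+1)^r$ sources lie within distance $r$ of a given bag. For large $m$, take the largest $r$ for which this is at most $m/12$, so that $r=\Omega_w(\log m)$. At least $5m/6$ informative sources lie farther away. Small values of $m$ are covered by enlarging $C_w$. ∎

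### Proof of Theorem 1

Put $k_0=k_w(G)$ and $\Delta=k_0+\varepsilon^2m$. Let $G_0=([m],E_0)$ be obtained from $G$ by deleting $k_0$ edges so that its treewidth is at most $w$.

Consider a round that starts with $k=|\hat E\triangle E|$. The graph $\hat E$ has degree at most $2d$, since it is either empty or obtained by thresholding a point of $\Theta$.

**The true pieces are listed.** Let $M$ be the set of endpoints of pairs in $\hat E\triangle E_0$, so that $|M|\le2(k+k_0)$. Take $X$ from Lemma 3. The *pieces* are the components of $G_0-X$ and the single vertices of $X$. Their vertex sets partition $[m]$, and each piece has treewidth at most $w$.

A vertex of $X$ can be isolated in $\hat E$ by at most $2d$ deletions.

For a component $K$ of $G_0-X$, first correct every pair of $\hat E\triangle E_0$ that touches $K$. There are at most $3dt$ such pairs, because $|K\cap M|\le t$. Then delete the edges of $G_0$ from $K$ to $X$, of which there are at most $2d(w+1)\le2dt$. After these edits, $G_0[K]$ is a connected component. So every piece belongs to $\mathcal H$.

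**The packing has small loss.** Let $\theta^0$ be $\theta^*$ with all couplings outside the pieces set to zero. The number of couplings removed is at most

$$
k_0+d|X|\le k_0+\frac{4d(w+1)(k+k_0)}t .
$$

Removing one coupling changes each of $A$ and the linear term by at most $\beta$, and it does not increase the penalty.

The loss $L$ is additive over parameters supported on disjoint vertex sets. Giving weight one to each piece is therefore feasible in Step 3, with value at most $L(\theta^0)+\varepsilon^2m$. By Lemma 1, the output $\hat\theta$ of the round lies in $\Theta$ and satisfies

$$
L(\hat\theta)-L(\theta^*)\le2\beta\Big(k_0+\frac{4d(w+1)(k+k_0)}t\Big)+\varepsilon^2m .
$$

**The error halves.** Lemma 2 and the choice of $t$ give

$$
D(\hat\theta)\le\frac{\kappa\alpha^2}8\,k+C_0\Delta.\tag{3}
$$

Every pair misclassified in Step 4 has $|\hat\theta_{ij}-\theta^*_{ij}|\ge\alpha/2$. By Lemma 2 again, the new number of errors is

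$$
k'\le\frac{4D(\hat\theta)}{\kappa\alpha^2}\le\frac k2+C_1\Delta.\tag{4}
$$

Initially $k=|E|\le dm/2$. After $\lceil\log_2(dm)\rceil$ rounds, $k\le\frac12+2C_1\Delta$. Since $k$ is an integer, this implies $k\le4C_1\Delta$. Applying (3) and (4) to the last round proves the bound.

**Running time.** Each round lists $m^{O(dt)}=m^{O(w)}$ graphs. In time $m^{O(w)}$ one can test whether a graph has treewidth at most $w$ and, if so, find a decomposition (Arnborg, Corneil and Proskurowski, 1987).

On $\Theta_H$, the junction tree algorithm evaluates $L$ and a subgradient in time $2^{O(w)}$ times a polynomial in $m$ and the number of bits of precision. The ellipsoid method therefore performs Step 2 within the stated time. Step 3 is a linear program of size $m^{O(w)}$. ∎

### Proof of Corollary 1

We first identify the clusters. Split $[m]$ into sets $U$ and $W$, and suppose $k\ge1$ edges cross between them. Fix $y$, let $P$ be the conditional law of $\lambda$, and let $Q=P_U\otimes P_W$.

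The function $\log(P/Q)$ is the sum of the crossing terms, a function of $\lambda_U$, and a function of $\lambda_W$. The last two have the same mean under $P$ and $Q$. Hence

$$
\sum_{i\in U,\,j\in W}\theta^*_{ij}\,\mathrm{Cov}_P(\lambda_i,\lambda_j)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\ge I(\lambda_U;\lambda_W).
$$

Greedily choose at least $k/(2d^2)$ crossing edges that form an induced matching in $G$. Given all unmatched spins, the matched pairs are independent. By the chain rule, $I(\lambda_U;\lambda_W)$ is at least the sum of their conditional mutual informations.

Each pair has conditional covariance $8\sinh(2\theta^*_{ij})/Z^2$, where its normalizing constant satisfies $Z\le4e^{2\beta}$. The magnitude is at least $\alpha e^{-4\beta}$. By Pinsker's inequality, each pair contributes mutual information at least $\alpha^2e^{-8\beta}/2$.

Averaging over $y$ shows that some crossing edge satisfies

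$$
|\bar\Sigma_{ij}|\ge\tau:=\frac{\alpha^2e^{-8\beta}}{4d^2\beta}.
$$

Between different clusters, $\bar\Sigma_{ij}=0$. From $\hat\mu$ we can estimate $\bar\Sigma=\Sigma_O-vv^T$ to error $O(\varepsilon)$, which is below $\tau/2$ for small $c$. Thresholding the absolute entries at $\tau/2$ then gives a graph whose components are exactly the clusters.

Run Algorithm 1 on each cluster. By Theorem 1, the number of errors in a cluster is at most $C\varepsilon^2b<1$. The sample bound follows from Hoeffding's inequality and a union bound over the $O(m^2)$ moments. The latent case follows from Lemma 4(a), after decreasing $c$. ∎

### Proof of Corollary 2

Demaine, Hajiaghayi and Kawarabayashi (2005) prove the following for graphs that exclude a fixed minor. For every $r\ge1$, the edges can be partitioned into $r+1$ sets so that deleting any one set leaves treewidth $O(r)$. Hence $k_w(G)\le dm/r$ for some $w=O(r)$. Apply Theorem 1 with $r$ a sufficiently large multiple of $1/\delta$.

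Such graphs also have treewidth $O(\sqrt m)$ (Alon, Seymour and Thomas, 1990), which gives exact recovery in the stated time. The sample bound and the latent case follow as in Corollary 1. ∎

### Proof of Theorem 2

We first build two Ising models without fields. All constants in this proof are absolute.

**Step 1: four-spin terms.** Let $x\in\{\pm1\}^4$, $\chi=x_1x_2x_3x_4$ and $u\in\mathbb R^4$. Since $\log\cosh$ is even and $\tanh$ is odd,

$$
\log\cosh(u\cdot x)=q_0(u)+\sum_{i<j}q_{ij}(u)x_ix_j+g(u)\chi,\qquad
\tanh(u\cdot x)=\sum_i\big(\phi_i(u)+\psi_i(u)\chi\big)x_i .
$$

To *realize* the term $g(u)\chi$, add a new spin $h$ with the pairwise terms $h\,(u\cdot x)-\sum_{i<j}q_{ij}(u)x_ix_j$. Summing out $h$ leaves $g(u)\chi$, up to a constant. The conditional mean of $h$ is $\tanh(u\cdot x)$.

By strict convexity of $\log\cosh$, the coefficient $q_{ij}(u)$ has the sign of $u_iu_j$. Negating one weight negates $g$. Also
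$$g(s,s,s,s)=\tfrac18(\log\cosh4s-4\log\cosh2s),$$
which has negative derivative for $s>0$ and tends to $-\infty$. So every $J\ne0$ is realized by four weights whose common magnitude depends smoothly on $J$. We use such weights unless we say otherwise.

In a model made of four-spin terms, call two spins *separated* if some set contains exactly one of them and meets every quadruple in an even number of spins. Negating that set preserves the law and all parities $\chi$. So the product of two separated spins has mean zero given the parities.

**Step 2: a blind link.** A *link* is an Ising model without fields that has two nonadjacent terminals $z_1,z_2$. Summing out its other spins leaves a coupling between the terminals, called its *strength*. Strengths add in parallel, and their hyperbolic tangents multiply in series. Negating the couplings at one terminal negates the strength.

A pair of spins is *blind* if its mean product given the terminals is constant. We construct a link of strength $\omega>0$ in which every pair at distance at most two is blind.

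For a graph $F$ on $\{1,\dots,10\}$, sign the edges of the cube $\{0,1\}^{10}$ as follows. The edge at $\xi$ in direction $i$ gets the sign $(-1)^{\sum_{j<i,\ ij\in F}\xi_j}$. A square in directions $i,j$ then has negative sign product exactly when $ij\in F$.

Let $F_1$ be the complete bipartite graph between $\{1,\dots,5\}$ and $\{6,\dots,10\}$, and let $F_2$ be its complement. Write $\gamma_1,\gamma_2$ for the two signings. Put a spin at each vertex of the cube, let $\sigma_e$ be the product of the spins at the ends of $e$, and define

$$
Z_k(s)=\sum_\sigma\exp\Big(s\sum_e\gamma_k(e)\sigma_e\Big).
$$

We compare $Z_1$ and $Z_2$ at both extremes.

- *Small $s$.* In the expansion over even subgraphs, the first nonconstant term is $2^8(45-2|F_k|)\tanh^4s$. Since $|F_1|=25$ and $|F_2|=20$, we have $Z_1/Z_2<1$ for small $s>0$.
- *Large $s$.* For $\gamma_1$, the all-plus configuration has $\sum_e\gamma_1(e)\sigma_e=5\cdot2^9$. The signed adjacency matrix of $\gamma_2$ is a sum of two matrices, each a sum of five anticommuting symmetric involutions. Its norm is at most $2\sqrt5$, so $\sum_e\gamma_2(e)\sigma_e\le2\sqrt5\cdot2^9<5\cdot2^9$. Hence $Z_1/Z_2\to\infty$.

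So $Z_1/Z_2$ attains a minimum below one at some $s_*>0$, where $(\log Z_1)'=(\log Z_2)'$.

The squares generate the cycle space of the cube. Hence two signings with the same square products differ only by negating spins. Translations and automorphisms of $F_k$ preserve these products and act transitively on the edges. The mean of $\gamma_k(e)\sigma_e$ is therefore $(\log Z_k)'$ divided by the number of edges. At $s_*$ it is the same for all $e$ and for both $k$.

Add spins $\sigma_0,z_1,z_2$, and give each cube edge the four-spin term
$$s_*\gamma_1(e)\,\sigma_0\,\sigma_e\,z_{j(e)},$$
where $j(e)=1$ if $\gamma_1(e)=\gamma_2(e)$ and $j(e)=2$ otherwise. Given the terminals, this is the first signed model if $z_1=z_2$ and the second otherwise. The common factor $\sigma_0z_1$ is absorbed by negating one side of the bipartite cube. So the strength is $\frac12\log(Z_1/Z_2)\ne0$, and each parity has constant conditional mean.

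Any two spins of a quadruple are separated by one of the sets $\{\sigma_0\}\cup\{\text{even vertices}\}$ and $\{\sigma_0\}\cup\{\text{odd vertices}\}$. Neither set contains a terminal. Realizing the terms as in Step 1 therefore gives a link $\Gamma$ of nonzero strength in which every edge is blind.

It remains to treat distance two. For $J\ne0$, place in series a bundle of $n$ parallel copies of $\Gamma$, one ordinary edge, and another such bundle. For large $n$, the middle edge can be tuned so that this *buffer* has strength $J$. The edges at the terminals of a buffer are blind.

Replace every edge of $\Gamma$ by a buffer of the same strength. This does not change the law of the original spins. A pair at distance at most two in the new link is of one of two kinds.

- It lies in one buffer. Its mean product given the original spins is then affine in the product across one edge of $\Gamma$, and that edge is blind.
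- It consists of neighbors of an original spin $z$ in two different buffers. Given the original spins, these are independent, and their means are constant multiples of $z$.

In both cases the pair is blind. After a change of sign, this is the required link.

**Step 3: encoding a network.** A *network* is an Ising model without fields and of bounded degree, with two kinds of edges. *Hidden* edges have coupling $\pm\omega$, and *exposed* edges form a matching.

Replace each hidden edge by the link of Step 2, with the appropriate sign. Write every spin of the result as a product $z=xx'$ of two new spins, its *shares*. Each edge $e$ becomes a four-spin term with parity $\chi_e$. Realize it with a spin $h_e$ and weights $u^e$.

Any two shares are separated, either by a set $\{x,x'\}$ or by the set of all unprimed shares. So distinct shares are uncorrelated. Put $c_{e,i}=\phi_i(u^e)+\psi_i(u^e)\chi_e$ for each share $i$ in the quadruple of $e$. For $e\ne f$,

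$$
\mathbb E\,h_ex_i=\begin{cases}\mathbb E\,c_{e,i}&i\in e,\\0&i\notin e,\end{cases}
\qquad
\mathbb E\,h_eh_f=\sum_{i\in e\cap f}\mathbb E\,c_{e,i}c_{f,i}.
$$

If $e$ and $f$ are adjacent edges of one link, blindness makes these quantities constants. In every other adjacent case, at least one of the two edges lies in a link. Given the network spins, that edge's parity has constant mean and is independent of the other parity. So $\mathbb E\,c_{e,i}c_{f,i}$ factorizes.

Call $(\mathbb E\,c_{e,i})_{i\in e}$ the *signature* of an exposed edge $e$. The covariance matrix depends on the exposed weights only through the signatures, and each of its rows has $O(1)$ nonzero entries. If all signatures change by at most $\delta$, the matrix therefore changes by $O(\delta)$ in spectral norm.

**Step 4: an amplifier.** Put $\zeta=\tanh\omega$. Define $N_0=1$, $p_k=\lceil\zeta^{-4k}/N_{k-1}\rceil$ and $N_k=p_kN_{k-1}$. Then

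$$
\zeta^{-4k}\le N_k\le\frac{\zeta^{-4k}}{1-\zeta^4},\qquad p_k\le\lceil\zeta^{-4}\rceil .
$$

Let $B_0$ consist of two parallel paths with couplings $(\omega,\omega+\eta,\omega)$ and $(\omega,-\omega,\omega)$. Only the edge with coupling $\omega+\eta$ is exposed. Let $B_k$ consist of $p_k$ parallel branches, each a copy of $B_{k-1}$ between two hidden edges of coupling $\omega$.

For $0\le\eta\le1$, the strength $J_k$ of $B_k$ satisfies

$$
J_0\asymp\eta,\qquad J_k=p_k\operatorname{artanh}(\zeta^2\tanh J_{k-1}).
$$

If $\eta=0$, all these strengths vanish. Fix a depth $\ell$ and consider instead $\eta=c\,\zeta^{2\ell}$, for a small constant $c$. For $J\ge0$,
$$\zeta^2J(1-J^2/3)\le\operatorname{artanh}(\zeta^2\tanh J)\le\zeta^2J .$$
The upper bound gives $J_k=O(c\,\zeta^{2(\ell-k)})$. For small $c$ we then have $\prod_k(1-J_k^2/3)\ge\frac12$. The lower bound now gives $J_\ell\in[c',1]$, with $c'>0$ independent of $\ell$.

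**Step 5: the two models.** Join the terminals of $B_\ell$ by one more exposed edge, the *probe*, and encode as in Step 3.

In the first model, $\eta=0$ and the probe has weights $(s,s,s,0)$ with $s=1/10$. Its coupling $g$ is zero, and its parity has mean zero. Its signature is $(\nu,\nu,\nu,0)$, where $\nu=(\tanh s+\tanh3s)/4\in(0,1/10]$.

In the second model, $\eta=c\,\zeta^{2\ell}$. We choose probe weights that give the same signature. For $r\in[-1,1]$, let $\mathbb E_r$ denote expectation under the law $(1+r\chi)/16$ on $\{\pm1\}^4$. Then $\mathbb E_rxx^T=I$, so
$$\mathbb E_r|u\cdot x|\ge\|u\|_2^2/\|u\|_1\ge\|u\|_2/2 .$$
It follows that
$$\mathbb E_r\log\cosh(u\cdot x)-\nu(u_1+u_2+u_3)$$
is strictly convex and coercive, uniformly in $r$. Its minimizer $u(r)$ is continuous in $r$ and has $u_1=u_2=u_3$. Vanishing of the gradient says that $u(r)$ has signature $(\nu,\nu,\nu,0)$ when $\mathbb E\chi=r$.

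By the intermediate value theorem, some $r$ satisfies
$$r=\tanh\big(J_\ell+g(u(r))\big).$$
Give the probe the weights $u(r)$. Its parity then does have mean $r$, so the two probes have equal signatures.

None of these weights is zero:

- If $u_1=0$, the first entry of the signature would vanish.
- If $u_4=0$, then $g=0$ and $r=\tanh J_\ell\ne0$. The last entry of the signature would be $r(\tanh3u_1-3\tanh u_1)/4\ne0$.

The solutions $(r,J_\ell)\in[-1,1]\times[c',1]$ form a compact set. So the weights are bounded and bounded away from zero, uniformly in $\ell$. In particular, the probe's extra spin is adjacent to its fourth share in the second model and not in the first.

**Step 6: the other signatures.** Consider a copy of $B_k$ in the second model. Let $K_k$ be the coupling that the rest of the network induces between its terminals. Then $K_\ell=g(u(r))=O(1)$, and
$$|K_{k-1}|\le\zeta^2\big(|K_k|+J_k\big).$$
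Consequently

$$
|K_0|\le\zeta^{2\ell}|K_\ell|+\sum_{k=1}^\ell\zeta^{2k}J_k=O(\ell\,\zeta^{2\ell}).
$$

The signature of the exposed edge of $B_0$ is a smooth function of $(\eta,K_0)$, and this pair is $(0,0)$ in the first model. The number of spins in either model is $b\asymp N_\ell\asymp\zeta^{-4\ell}$. By Step 3, the covariance matrices differ in spectral norm by
$$O(\ell\,\zeta^{2\ell})=O(\log b/\sqrt b).$$

**Step 7: the model class.** Both graphs are connected, with bounded degrees and bounded couplings. The network is series-parallel, so it has treewidth at most two. Inserting links of constant size, splitting spins into shares, and adding the spins $h_e$ keep the treewidth bounded.

We check that nonzero couplings are bounded away from zero. Couplings that involve no exposed edge come from a fixed finite set. Those that come from an exposed edge alone are covered by Steps 1 and 5.

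The remaining couplings join the two shares of an endpoint of an exposed edge. Each is a sum of contributions from the exposed edge and from the incident link edges. For such a link edge, negating one weight at each end preserves $g$ and reverses its contribution. No link edge joins two network spins, so these choices do not conflict. Choose them, identically in both models, so that every contribution has the sign of the exposed edge's contribution in the second model. In the first model that contribution has the same sign or is zero. Hence there is no cancellation.

Finally, add a balanced label that is independent of these $b$ spins. Add also $5b+6$ isolated sources with $\theta_i=0$ and $\theta_{Y,i}=1$. Both models are now $0$-spread with $a=\tanh1$, and they agree on $\mathbb E\lambda$ and $\mathbb E\lambda Y$. ∎
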